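# The memory barrier for one-pass clustering in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ points drawn from a mixture of $K$ isotropic Gaussians in dimension $p\ge n$, with equal weights and independent Gaussian means at squared distance about $2\Delta^2$. Even, Giraud and Verzelen gave low-degree evidence that efficient clustering requires $\Delta^2\gtrsim\sqrt{pK^2/n}\wedge\sqrt p$, whereas the information barrier is $\sqrt{pK/n}$, up to logarithms. We prove an unconditional counterpart for algorithms that read the data once and keep $S$ bits, with unlimited computation. For $p\ge n^2$ and $Kp\le S\le np$, the separation that is necessary and sufficient for such algorithms is
$$\Delta^2\approx\sqrt{\frac{pK^2}{n}}\ \wedge\ p\sqrt{\frac KS},$$
up to factors polylogarithmic in $p$, provided that $n/K$ exceeds such a factor. With the memory of $K$ points, this is the low-degree barrier, in both of its regimes. As the memory grows to that of the whole sample, it decreases to the information barrier. For $n\le p<n^2$, our lower bound contains a third term, $(pK/n)^{2/3}$. It remains sharp up to logarithms when $p\ge nK^2$ or $p\ge(n/K)^4$.

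## 1 Introduction

Clustering a mixture of many isotropic Gaussians is believed to need a much larger separation in practice than in principle. We prove such a gap when the limited resource is memory, and we determine its size when the dimension is large enough.

**Set-up.** We observe $Y_1,\dots,Y_n\in\mathbb R^p$, with
$$Y_i=\mu_{k_i}+E_i .$$
The labels $k_i\in[K]$ and the means $\mu_k$ are unknown, and the $E_i$ are independent $\mathcal N(0,I_p)$ vectors. The goal is to recover the partition $G^*$ with groups $G^*_k=\{i:k_i=k\}$. The difficulty is governed by the separation $\Delta^2\approx\|\mu_k-\mu_l\|^2/2$. We assume throughout that $p\ge n$, and we ignore logarithmic factors in this introduction.

**Two barriers.** Even, Giraud and Verzelen [1] showed that clustering becomes statistically possible at
$$\Delta^2\approx\sqrt{pK/n}. \tag{1}$$
They also showed that low-degree polynomials fail below
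$$\Delta^2\approx\sqrt{pK^2/n}\ \wedge\ \sqrt p , \tag{2}$$
where the known polynomial-time methods start to succeed. The first term of (2) is the spectral threshold. The second, which is the smaller one when $K>\sqrt n$, is the threshold for comparing pairs of points.

A low-degree bound concerns one family of estimators. Its extension to general algorithms rests on a conjecture, some forms of which are false [6]. This suggests two questions.

1. Is (2) provably the threshold for all algorithms that obey a natural resource constraint?
2. How much of that resource is needed at each separation between (1) and (2)?

**Our contribution.** We consider algorithms that read the points once, in order, and keep $S\ge Kp$ bits between two points. Their computations are unrestricted. The labels are uniform and the means are Gaussian.

1. We prove that no such algorithm clusters noticeably better than chance when
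$$\Delta^2\ll\sqrt{\frac{pK^2}{n}}\ \wedge\ p\sqrt{\frac KS}\ \wedge\ \Big(\frac{pK}{n}\Big)^{2/3}.$$
The third term can be dropped when $p\ge nK^2\wedge(n/K)^4$. This covers every $K$ when $p\ge n^2$, and every $p\ge n$ when $K\ge n^{3/4}$.
2. For $S\le np$, we give one-pass algorithms that succeed above the minimum of the first two terms.

For $p\ge n^2$, both questions are therefore answered. The barrier (2) is the threshold for one-pass algorithms with just enough memory to store $K$ centers. Below (2), an algorithm needs as much memory as it takes to store a subsample large enough for exhaustive search.

| $\Delta^2\ll\sqrt{pK/n}$ | $\sqrt{pK/n}\ll\Delta^2\ll\sqrt{pK^2/n}\wedge p\sqrt{K/S}$ | $\Delta^2\gg\sqrt{pK^2/n}\wedge p\sqrt{K/S}$ |
|:-:|:-:|:-:|
| Impossible | Needs more than $S$ bits | Possible with $S$ bits |

*One-pass clustering for $p\ge n^2$ and $Kp\le S\le np$, up to factors polylogarithmic in $p$.*

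**Literature review.** A gap for clustering with a fixed, large $K$ was predicted in [3], and the information threshold in that regime was bounded in [4]. The barrier (2) comes from [1]. It was sharpened and extended to smaller dimensions in [2, 5]. These hardness results all concern low-degree polynomials.

The study of memory against sample size was developed in [7–10]. Unconditional bounds are known for detecting correlations [11], and for tensor PCA and non-Gaussian component analysis [12]. The closest work is that of Garg, Hastings, Pabbaraju and Sharan [13]. They prove multi-pass bounds for detecting one planted structure in noise, including one Gaussian component with a sparse mean. Their bounds concern the product of memory and sample size, and are nearly tight at logarithmic memory. The preprint [14] treats single-pass testing of moment-matched Gaussian mixtures with an unknown common covariance. We know of no earlier result giving the memory needed to cluster a balanced isotropic mixture as a function of $K$.

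A specific difficulty is that every point belongs to a cluster. One cannot study a single cluster after revealing the others, since they determine it. The same difficulty blocks the natural reduction from planted clique to planted coloring [15].

Several of our tools have known origins. Lemma 5 is derived from the optimality conditions for nonparametric maximum likelihood [16], which are also those of rate-distortion theory [17]. It plays the role of the decompositions into well-behaved pieces in [18, 19]. We apply it along the merging scheme of [20]. Lemma 6 is a variant of a bound on random submatrices from [21]. One of our algorithms adapts the block power method of [22].

**Outline and notation.** Section 2 states the lower bound and sketches its proof. Section 3 gives the upper bound, and Section 4 discusses both. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $KL$ for the Kullback–Leibler divergence and $I$ for mutual information. The letters $C,c$ denote numerical constants. A random vector $Z$ is *$v$-sub-Gaussian* if $\mathbb E e^{\langle w,Z\rangle}\le e^{v\|w\|^2/2}$ for all $w$. Such a vector is centered. The proportion of misclassified points is
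$$err(\hat G,G^*)=1-\frac1n\max_{\pi}\sum_{k=1}^K|G_k^*\cap\hat G_{\pi(k)}|,$$
where $\pi$ ranges over the permutations of $[K]$.

## 2 Memory lower bound

We use the Gaussian prior of [3].

**Definition 1.** The labels $k_1,\dots,k_n$ are uniform on $[K]$, the means $\mu_1,\dots,\mu_K$ have law $\mathcal N(0,\frac{\Delta^2}{p}I_p)$, and $Y_i=\mu_{k_i}+E_i$. All labels, means and noise vectors are independent.

With high probability, all the half squared distances between means are $\Delta^2(1+o(1))$. If $n/K\gg\log n$, all the clusters have size $(1+o(1))n/K$.

**Definition 2.** A *one-pass algorithm with $S$ bits* has states $V_0,\dots,V_n\in\{0,1\}^S$. The state $V_0$ is fixed, and $V_t$ is a function of $(t,V_{t-1},Y_t)$. The output $\hat G$ is a function of $V_n$, and is a partition of $[n]$ into $K$ possibly empty groups. These functions are arbitrary measurable maps. They may depend on $n,p,K,\Delta$ and on an independent random seed.

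An algorithm that announces labels as it goes can store them at a cost of $n\lceil\log_2K\rceil\le Kp$ bits, so it is covered as well.

**Theorem 1.** *Let $p\ge n$, $2\le K\le n/(\log n)^3$ and $S\ge Kp$. Assume that*
$$\Delta^2\le\frac1{(\log n)^4}\left[\sqrt{\frac{pK^2}{n}}\ \wedge\ p\sqrt{\frac KS}\ \wedge\ \Big(\frac{pK}{n}\Big)^{2/3}\right]. \tag{3}$$
*Then, under the prior of Definition 1, every one-pass algorithm with $S$ bits satisfies*
$$\mathbb E\big[err(\hat G,G^*)\big]\ge1-\frac1K-\frac{C}{\log n}.$$

**Remark.** The third term of (3) is at least the first when $p\ge nK^2$. It is at least $\sqrt p$, hence at least the second, when $p\ge(n/K)^4$. For every $p\ge n$, the bracket exceeds the information barrier (1) by a factor of at least $K^{1/6}\wedge\sqrt{np/S}$.

**Sketch of the proof.** The first step replaces an arbitrary memory by a linear summary. We enlarge the state, in a streaming manner, so that it determines a matrix $\hat X_t\in\mathbb R^{t\times p}$ representing what is remembered of the first $t$ points. Up to logarithms, $\|\hat X_t\|^2\lesssim S$ and $\|\hat X_t\|_{op}^2\lesssim p$, as if the algorithm had stored $S/p$ linear combinations of the points. Under pure noise, the forgotten part is sub-Gaussian given the state. This allows us to compare the true model with a surrogate, in which a new point is correlated only with the remembered part of its cluster.

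The second step analyses the surrogate. Call a cluster $G$ *exposed* once $\|\hat X_t^\top\mathbf 1_G\|^2/p$ reaches about $p/\Delta^4$. Before that, a new point carries little evidence about its membership in $G$. We may then draw the point first and its label afterwards, with probability $O(1/K)$ of joining $G$. The cluster thus lies inside a random set of density $O(1/K)$. If this set is independent of $\hat X_t$, each of its subsets $G$ satisfies
$$\frac1p\|\hat X_t^\top\mathbf 1_G\|^2\lesssim\frac n{K^2}+\frac S{Kp}. \tag{4}$$
Comparing (4) with $p/\Delta^4$ gives the first two terms of (3).

To obtain independence, we split the clusters into two halves, and generate the points of the unexposed clusters of one half from the mixture of the other half. The names of the clusters are exchangeable, so this change of measure costs only $O(1/K)$ per point. The total cost $O(n/K)$ is too large to rule out the exposure of one cluster. It does rule out the exposure of $K/\log n$ clusters: if labels are assigned with priority to the clusters exposed first, the probabilities of exposure multiply.

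## 3 Matching upper bound

**Theorem 2.** *Let $L=\log p$. Assume that $K\ge2$, $p\ge n\ge KL^6$, $KpL^6\le S\le np$ and*
$$\Delta^2\ge L^6\left[\sqrt{\frac{pK^2}{n}}\ \wedge\ p\sqrt{\frac KS}\right].$$
*Then, under the prior of Definition 1, some one-pass algorithm with $S$ bits satisfies $\mathbb E[err(\hat G,G^*)]\le C/L$. If $\Delta^2\ge L^6\big(\sqrt{pK^2/n}\wedge\sqrt p\big)$, it can be taken to run in polynomial time.*

The first term is attained by power iterations on successive batches. The second is attained by storing about $S/p$ points and running exact $K$-means on them. When $p\ge nK^2\wedge(n/K)^4$, Theorems 1 and 2 match up to factors polylogarithmic in $p$.

## 4 Discussion

Logarithmic factors are again ignored.

### 4.1 Memory against sample size

Suppose that $\Delta^2\ll\sqrt p$, and let $n_0=Kp/\Delta^4$ be the sample size at which clustering becomes statistically possible. Theorem 1 says that a successful one-pass algorithm needs
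$$S\gtrsim p\,n_0\qquad\text{or}\qquad n\gtrsim(K\wedge\Delta)\,n_0 .$$
When $\Delta\ge K$, the tradeoff is therefore abrupt. Multiplying the sample size by any factor much smaller than $K$ saves no memory. At the factor $K$, the memory $Kp$ becomes sufficient.

The usual reduction to total communication cannot give this bound. It cuts the stream into blocks, none of which may solve the problem alone, so there are at least $n/n_0$ blocks. Communicating $pn_0$ bits is enough to cluster. That reduction therefore yields at most $S\gtrsim pn_0^2/n$. Our proof uses the fact that earlier states are forgotten.

### 4.2 Comparison with the low-degree barrier

The two regimes of (2) correspond to the two terms of (4). The term $n/K^2$ measures what a dense combination of points gains from weak information on every label. The term $S/(Kp)$ is the number of stored points that fall in a given cluster by chance. At $S=Kp$ this number is one, which gives the threshold $\sqrt p$ for comparing two points.

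### 4.3 Limitations

Theorem 1 constrains memory. It says nothing about polynomial-time algorithms that hold the whole sample. Its proof also relies on each point being read once, and we do not know whether the same tradeoff holds for several passes.

When $n\le p<nK^2\wedge(n/K)^4$, our bounds need not match. The third term of (3) comes from the comparison with the surrogate in Lemma 2. We expect that it can be removed, but we have not proved this. We have not optimized the logarithmic factors.

## Appendix A. Proof of Theorem 1

We fix the seed, so that the algorithm is deterministic. By enlarging $C$, we may assume that $n$ exceeds any numerical constant. Set
$$L=\log n,\qquad m=\frac nK,\qquad \eta=\frac{\Delta^2}{p+\Delta^2},\qquad\lambda=p\eta^2,\qquad\gamma=m\lambda .$$
Condition (3) implies
$$\lambda\le L^{-8}\Big(\frac{K^2}{n}\wedge\frac{Kp}{S}\Big),\qquad m\gamma^3\le L^{-24}p,\qquad m\eta\le L^{-4}. \tag{5}$$

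We use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le KL(P,Q)+\log\mathbb E_Qe^f. \tag{6}$$
Applied to linear functions, it shows that if $Z$ is $v$-sub-Gaussian under $Q$, then
$$\|\mathbb E_PZ\|^2\le2v\,KL(P,Q). \tag{7}$$

We regard the algorithm as reading $X_t=\sqrt{1-\eta}\,Y_t$, and write $X_{\le t}$ for the matrix of the first $t$ points. Let $\sigma=(k_1,\dots,k_n)$ and $G_k^t=\{s\le t:k_s=k\}$. We call $\sigma$, or a prefix of it, *balanced* if all its clusters have size at most $2m$.

Let $\mathbb P$ be the true law, $\mathbb P_\sigma$ the law given $\sigma$, and $\mathbb P_0$ the law under which the $X_t$ are independent standard Gaussian vectors. Under $\mathbb P_\sigma$, the columns of $X_{\le n}$ are independent centered Gaussian vectors, with unit variances and covariance $\eta$ within each cluster. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the laws of $X_{\le t}$ satisfy
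$$KL(\mathbb P_\sigma,\mathbb P_0)\le\frac\lambda2\sum_k|G_k^t|(|G_k^t|-1). \tag{8}$$
The right side has mean at most $n\gamma/2$. It is at most $n\gamma$ for a balanced prefix.

**The case $\gamma\le L^{-2}$.** By (8), $I(\sigma;\hat G)\le n\gamma/2$. For a fixed partition and a fixed permutation, the number of correctly classified points is Binomial$(n,1/K)$. Apply (6) to the joint law of $(\sigma,\hat G)$ and the product of its marginals. Hoeffding's lemma and a sum over permutations give
$$1-\frac1K-\mathbb E[err]\le\sqrt{\frac{n\gamma/2+\log K!}{2n}}\le\frac1L,$$
where we used $m\ge L^3$. This proves the theorem in this case.

**The case $\gamma>L^{-2}$.** Now (5) forces $K\ge L^6$ and $m\ge L^6$. We set $N=L^{-4}/\lambda$ and $r=\lceil K/L\rceil$, so that
$$N\ge L^4\Big(\frac n{K^2}\vee\frac S{Kp}\Big)\ge L^4,\qquad N\le\frac m{L^2},\qquad rN\ge\frac{n}{L^5\gamma}. \tag{9}$$

The first lemma, proved in Section A.1, enlarges the state of the algorithm.

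**Lemma 1.** *There are random variables $W_0,\dots,W_n$, where $W_0$ is constant and $W_t$ is a function of $(t,W_{t-1},X_t)$ and of fresh auxiliary randomness, with the following properties. The variable $W_t$ determines $V_t$ and a matrix $A_t\in\mathbb R^{t\times p}$. Under $\mathbb P_0$, the matrix $X_{\le t}-A_t$ is $3L$-sub-Gaussian given $W_t$, and*
$$\mathbb E_0\exp\big(\|A_t\|^2/(64L)\big)\le4^S.$$

The same update rule defines $W_t$ under every law considered below. Let $A'_t$ be the Euclidean projection of $A_t$ on $\{\|A\|^2\le100LS\}$. Let $\hat X_t$ be the Euclidean projection of $A_t'$ on $\mathcal K=\{\|A\|_{op}\le5\sqrt p\}$.

For $t<n$, put $B_t=\hat X_t\hat X_t^\top/(25p)$. Let $B_n$ be the orthogonal projector on the span of the indicators of the groups of $\hat G$. Each $B_t$ is a positive semidefinite function of $W_t$, and
$$\|B_t\|_{op}\le1,\qquad\operatorname{Tr}B_t\le4LS/p. \tag{10}$$

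**The surrogate.** For $t<n$, define
$$\eta_{t,k}=\frac{\eta}{1+(|G_k^t|-1)_+\eta},\qquad b_{t,k}=\eta_{t,k}\,\hat X_t^\top\mathbf 1_{G_k^t},$$
and let $\phi_{t,k}$ be the density of $\mathcal N(b_{t,k},I_p)$. Under the surrogate law $\tilde{\mathbb P}$, the labels are independent and uniform, and $X_{t+1}$ has density $\phi_{t,k_{t+1}}$ given the labels and the past.

**Exposed clusters.** Cluster $k$ is *exposed at time $t$* if $\mathbf 1_{G_k^s}^\top B_s\mathbf 1_{G_k^s}>N$ for some $s\le t$. Otherwise it is *hidden*. A cluster hidden at time $t<n$ satisfies
$$\|b_{t,k}\|^2\le25\lambda N\le a:=L^{-3}. \tag{11}$$
Let $T$ be the first time at which at least $2r$ clusters are exposed, with $T=\infty$ if there is none.

Split $[K]$ into two fixed halves $H_1,H_2$, whose sizes differ by at most one. Let $U_{t,h}$ be the set of clusters of $H_h$ hidden at time $t$. For $t<T$, we have $|U_{t,h}|\ge K/3$. For $t<n$, let $f_{t,h}$ be the average of $\phi_{t,k}$ over $k\in U_{t,h}$, or the standard Gaussian density if this set is empty. Define
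$$\chi_t=\mathbf 1_{t<T}\int(f_{t,1}-f_{t,2})^2\Big(\frac1{f_{t,1}}+\frac1{f_{t,2}}\Big),\qquad\Theta_t=\sum_{s\le t\wedge(n-1)}\lceil K\chi_s\rceil .$$
The *record* $R_t$ consists of $\Theta_t$ and of the set of clusters exposed at time $t$. It is a function of $(R_{t-1},W_t,k_1,\dots,k_t)$.

The next three lemmas are proved in Sections A.2–A.4.

**Lemma 2.** *Let $D_\sigma$ be the divergence $KL$ between the laws of $R_n$ under $\mathbb P_\sigma$ and under $\tilde{\mathbb P}_\sigma$. Then*
$$\mathbb E[D_\sigma\mathbf 1_{\sigma\text{ balanced}}]\le CL\,nm\gamma^2/p.$$

**Lemma 3.** *We have $\chi_t\le C$. Under $\mathbb P$, we have $\mathbb E\chi_t\le C/K$.*

**Lemma 4.** *The event $\mathcal A=\{T\le n,\ \Theta_n\le Ln\}$ satisfies $\tilde{\mathbb P}(\mathcal A)\le e^{-rN/32}$.*

We now conclude. The event $\mathcal A$ is determined by $R_n$. With $u=rN/32$, inequality (6) gives
$$u\,\mathbb P_\sigma(\mathcal A)\le D_\sigma+e^u\,\tilde{\mathbb P}_\sigma(\mathcal A).$$
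The labels are unbalanced with probability at most $Ke^{-m/3}$. Averaging over the balanced labels, and using Lemmas 2 and 4 with (5) and (9), we obtain
$$\mathbb P(\mathcal A)\le Ke^{-m/3}+CL^6\frac{m\gamma^3}{p}+\frac{32}{rN}\le\frac CL .$$
Lemma 3 gives $\mathbb E\Theta_n\le Cn$. By Markov's inequality, it follows that $\mathbb P(T\le n)\le C/L$.

Suppose that $T>n$ and that $\sigma$ is balanced. The exposed clusters contain at most $4rm$ points. By the definition of $B_n$, a hidden cluster satisfies $|G_k^*\cap\hat G_l|^2\le N|\hat G_l|$ for every $l$. For every permutation $\pi$, Cauchy–Schwarz and (9) give
$$\frac1n\sum_k|G_k^*\cap\hat G_{\pi(k)}|\le\frac{4r}K+\sqrt{\frac Nm}\le\frac CL .$$
Hence $\mathbb E[err]\ge1-C/L$, which proves Theorem 1. ∎

### A.1 Proof of Lemma 1

We start with a decomposition of a conditioned measure into sub-Gaussian pieces.

**Lemma 5.** *Let $Z$ be a $1$-sub-Gaussian vector, and let $V$ take at most $M$ values. There is a vector $A$, drawn from a Markov kernel given $(Z,V)$, such that $Z-A$ is $2$-sub-Gaussian given $(A,V)$ and $\mathbb Ee^{\|A\|^2/32}\le M$.*

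*Proof.* Fix a value of $V$ with probability $\rho>0$, and let $\nu$ be the conditional law of $Z$. Put $\psi(z,x)=e^{-\|z-x\|^2/4}$. For a sub-probability measure $\omega$, put $\psi_\omega(z)=\int\psi(z,x)\,\omega(dx)$.

The sub-probability measures form a vaguely compact set. By Fatou's lemma, $\omega\mapsto\int\log\psi_\omega\,d\nu$ is upper semicontinuous on it. This function is finite at $\delta_0$, so it has a maximizer $\omega$, which must have mass one. Differentiating along $(1-s)\omega+s\delta_x$ at $s=0$, by monotone convergence, gives
$$\int\frac{\psi(z,x)}{\psi_\omega(z)}\,\nu(dz)\le1\qquad\text{for all }x. \tag{12}$$
The left side integrates to one against $\omega$. Equality therefore holds $\omega$-almost everywhere.

Given $Z=z$, draw $A$ from $\psi(z,x)\,\omega(dx)/\psi_\omega(z)$. Then $A$ has law $\omega$, and the law of $Z$ given $A=x$ is $\psi(z,x)\,\nu(dz)/\psi_\omega(z)$. We have
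$$\psi(z,x+2w)=\psi(z,x)\,e^{\langle w,z-x\rangle-\|w\|^2}.$$
So (12), taken at the point $x+2w$, says that $Z-A$ is $2$-sub-Gaussian given $A=x$.

To bound $\|A\|$, let $g=\log(\psi_\omega(Z)/\psi(Z,0))$ and
$$\xi_1=-g,\qquad\xi_2=-\tfrac14\langle A,Z-A\rangle-\tfrac1{16}\|A\|^2,\qquad\xi_3=\log\rho+g+\tfrac12\langle A,Z\rangle-\tfrac14\|A\|^2 .$$
Given the value of $V$, each $e^{\xi_i}$ has mean at most one. For $\xi_1$, this is (12) at $x=0$. For $\xi_2$, it is the sub-Gaussian bound with $w=-A/4$. For $\xi_3$, the mean equals
$$\iint e^{\langle x,z\rangle-\|x\|^2/2}\,\rho\,\nu(dz)\,\omega(dx),$$
which is at most one because $\rho\nu$ is dominated by the law of $Z$.

Since $\xi_1+2\xi_2+\xi_3=\log\rho+\|A\|^2/8$, Hölder's inequality gives $\mathbb E[e^{\|A\|^2/32}\mid V]\le\rho^{-1/4}$. Averaging over $V$ yields $\sum\rho^{3/4}\le M$. ∎

We now work under $\mathbb P_0$. A dyadic interval of height $h$ is a set $J=(s,t]\subset[n]$ with $t-s=2^h$ and $s$ a multiple of $2^h$. Write $V_J=(V_s,V_t)$, and let $X_J$ be the matrix of the points of $J$. We construct matrices $A_J$, by induction on $h$, such that
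$$X_J-A_J\text{ is }2h\text{-sub-Gaussian given }(A_J,V_J),\qquad\mathbb E_0e^{\|A_J\|^2/32}\le4^S. \tag{13}$$

Each $A_J$ will be a function of $V_s$ and of a variable $O_J$, which consists of $X_J$ and of the auxiliary randomness of the dyadic subintervals of $J$. For consecutive intervals, the $O_J$ are independent of each other and of the initial state. Fixing the states at all the endpoints imposes a separate condition on each $O_J$. Therefore:

(∗) Given the states at all the endpoints of consecutive dyadic intervals, the pairs $(X_J,A_J)$ are independent, and each has its conditional law given $V_J$.

For $h=0$, take $A_J=X_J$. Then (13) holds because $S\ge p$. For $h\ge1$, let $Z_J$ stack the matrices attached to the two halves of $J$. By (∗), $X_J-Z_J$ is $2(h-1)$-sub-Gaussian given $Z_J$ and the three endpoint states. In particular $Z_J$ is a conditional expectation of $X_J$, so it is $1$-sub-Gaussian by Jensen's inequality.

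Draw $A_J$ by applying Lemma 5 to $(Z_J,V_J)$, with fresh randomness. Writing $X_J-A_J=(X_J-Z_J)+(Z_J-A_J)$ and conditioning successively proves (13).

The binary expansion of $t$ splits $(0,t]$ into at most $2L$ dyadic intervals of decreasing lengths. Let $W_t$ list the pairs $(A_J,V_J)$ for these intervals, and let $A_t$ stack the $A_J$. To obtain $W_t$ from $(W_{t-1},X_t)$, we append the singleton $\{t\}$ and repeatedly merge the last two intervals while they have equal lengths. Each merge uses only the stored pairs and fresh randomness.

The sub-Gaussian bound follows from (∗), (13) and $2\log_2n\le3L$. The moment bound follows from (13) and the convexity of the exponential. ∎

### A.2 Proof of Lemma 2

Let $\Xi_t=(W_t,R_t)$. Given $\sigma$, the variable $\Xi_{t+1}$ is drawn from $(\Xi_t,X_{t+1})$ by the same kernel under both laws. Data processing and the chain rule give
$$D_\sigma\le\sum_{t=0}^{n-1}D_{t,k_{t+1}} .$$
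Here $D_{t,k}$ is the mean divergence from the true law of $X_{t+1}$, given $\Xi_t$ and $k_{t+1}=k$, to $\phi_{t,k}$. It depends on $\sigma$ only through $k_1,\dots,k_t$. Since $k_{t+1}$ is uniform, it suffices to show that for every balanced prefix,
$$\sum_kD_{t,k}\le CL\,n\gamma^2/p. \tag{14}$$

Fix such a prefix. We drop the index $t$, and write $X=X_{\le t}$. By Gaussian conditioning, if the next label is $k$, the next point is distributed as
$$y_k=\eta_kX^\top\mathbf 1_{G_k}+s_kz_k=b_k+d_k+s_kz_k ,$$
where the $z_k$ are independent standard Gaussian vectors, and
$$d_k=\eta_k(X-\hat X)^\top\mathbf 1_{G_k},\qquad s_k^2=1-|G_k|\eta\eta_k\ge1-2m\eta^2\ge\tfrac12 .$$

Given $\Xi$, the log-density of $y_k$ relative to $\mathcal N(b_k,s_k^2I_p)$ has gradient $\mathbb E[d_k\mid\Xi,y_k]/s_k^2$. By the Gaussian logarithmic Sobolev inequality, the mean divergence to this Gaussian is at most $\mathbb E\|\mathbb E[d_k\mid\Xi,y_k]\|^2$. Since $\mathbb E\|y_k-b_k\|^2\ge ps_k^2$, replacing the reference variance by one adds at most
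$$\tfrac p2\big(s_k^2-1-\log s_k^2\big)\le p(1-s_k^2)^2\le4\gamma^2/p .$$
Let $\mathcal G=(\Xi,y_1,\dots,y_K)$ and $\bar X=\mathbb E[X\mid\mathcal G]$. The clusters are disjoint and have size at most $2m$, so Jensen's inequality yields
$$\sum_kD_{t,k}\le\frac{2\gamma}{p}\,\mathbb E\|\bar X-\hat X\|^2+\frac{4K\gamma^2}{p}. \tag{15}$$

The projection on $\mathcal K$ is $1$-Lipschitz. Hence
$$\|\bar X-\hat X\|\le\|\bar X-A\|+\|A-A'\|+\operatorname{dist}(\bar X,\mathcal K).$$
We bound the three terms in mean square.

*First term.* By Lemma 1 and (7), $\mathbb E\|\bar X-A\|^2$ is at most $6L$ times the mean divergence from the law of $X$ given $\mathcal G$ under $\mathbb P_\sigma$ to its law given $W$ under $\mathbb P_0$. The variable $W$ is generated from $X$ by the same kernel under both laws. By the chain rule and (8), this divergence is at most
$$n\gamma+H(R)+I(X;y_1,\dots,y_K\mid\Xi),$$
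where $H$ denotes entropy. The bound $\chi_s\le C$ of Lemma 3 gives $H(R)\le K+CL\le n\gamma$. Comparing each $y_k$ with $\mathcal N(0,s_k^2I_p)$, we bound the mutual information by
$$\sum_k\frac{\eta^2\,\mathbb E\|X^\top\mathbf 1_{G_k}\|^2}{2s_k^2}\le\lambda\sum_k|G_k|(1+\eta|G_k|)\le2\lambda n\le n\gamma .$$
Thus $\mathbb E\|\bar X-A\|^2\le18Ln\gamma$.

*Second term.* We have $\|A-A'\|^2\le(\|A\|^2-100LS)_+$. Lemma 1 then gives $\mathbb E_0\exp(\|A-A'\|^2/(64L))\le2$. By (6) and (8), $\mathbb E\|A-A'\|^2\le64L(n\gamma+\log2)$.

*Third term.* The columns of $X$ have covariance at most $2I$, and $t\le p$. Hence $\mathbb P_\sigma\big(\|X\|_{op}>\sqrt2(2\sqrt p+x)\big)\le e^{-x^2/2}$. By convexity of the distance to $\mathcal K$,
$$\mathbb E\operatorname{dist}(\bar X,\mathcal K)^2\le n\,\mathbb E(\|X\|_{op}-5\sqrt p)_+^2\le Cne^{-p/2}\le C .$$

Altogether $\mathbb E\|\bar X-\hat X\|^2\le CLn\gamma$. With (15), this proves (14). ∎

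### A.3 Proof of Lemma 3

Suppose that $t<T$. Let $\phi_+$ and $\phi_-$ be the pointwise maximum and minimum of $\phi_{t,k}$ over the hidden clusters, and let $z$ be standard Gaussian. By (11) and Gaussian concentration,
$$\int\frac{\phi_+^2}{\phi_-}\le\mathbb E_z\exp\Big(3\max_k|\langle b_{t,k},z\rangle|+\frac a2\Big)\le\exp\big(3\sqrt{2a\log(2K)}+5a\big)\le C .$$
This gives $\chi_t\le C$.

Under $\mathbb P$, renaming the clusters by an independent uniform permutation preserves the joint law of the labels, the data and the $W_s$. It changes neither $T$ nor the collection of densities of the hidden clusters. Conditionally on this collection and on $|U_{t,1}|$, each $f_{t,h}$ is therefore the mean of a sample without replacement of size at least $K/3$.

At every point, $f_{t,1}$ and $f_{t,2}$ thus have the same conditional mean, and conditional variances at most $3\phi_+^2/K$. The conditional mean of $\chi_t$ is then at most $\frac{24}K\int\phi_+^2/\phi_-\le C/K$. ∎

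### A.4 Proof of Lemma 4

We first bound a quadratic form over all the subsets of a random set.

**Lemma 6.** *Let $B$ be a positive semidefinite $t\times t$ matrix with $\|B\|_{op}\le1$. Let $D$ contain each element of $[t]$ independently with probability $\rho$. If $\sqrt N\ge2\rho\sqrt t+4\sqrt{\rho\operatorname{Tr}B}$, then*
$$\mathbb P\Big(\max_{G\subset D}\mathbf 1_G^\top B\mathbf 1_G>N\Big)\le e^{-N/8}.$$

*Proof.* Let $v_1,\dots,v_t$ be the columns of $B^{1/2}$, and let $\delta=\mathbf 1_D$. The square root of the maximum is
$$F(\delta)=\sup_{\|w\|\le1}\sum_s\delta_s\langle v_s,w\rangle_+ .$$
Since $\sum_s\langle v_s,w\rangle^2\le1$, the function $F$ is convex and $1$-Lipschitz. With independent signs $\varepsilon_s$, symmetrization and contraction [23, Section 11.3] give
$$\mathbb EF\le\rho\sqrt t+2\,\mathbb E\Big\|\sum_s\varepsilon_s\delta_sv_s\Big\|\le\rho\sqrt t+2\sqrt{\rho\operatorname{Tr}B}\le\frac{\sqrt N}2 .$$
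A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [23, Theorem 6.10]. Take $x=\sqrt N/2$. ∎

By (9) and (10), Lemma 6 applies to each $B_t$ with $\rho=8/K$. From now on, we condition on the auxiliary randomness of Lemma 1. Then $\hat X_t$ and $B_t$ are functions of $X_{\le t}$.

**Fixing the order of exposure.** On $\mathcal A$, one of the halves contains at least $r$ exposed clusters at time $T$. We treat $H_2$, the other case being identical. Fix distinct clusters $l_1,\dots,l_r\in H_2$ and times $1\le t_1\le\dots\le t_r\le n$. Put $U_t=H_2\setminus\{l_j:t_j\le t\}$. Let $\mathcal E$ be the event that

- (a) $t<T$ and $U_{t,2}=U_t$, for every $t<t_r$;
- (b) for every $j$, the set $G=G_{l_j}^{t_j}$ satisfies $\mathbf 1_G^\top B_{t_j}\mathbf 1_G>N$;
- (c) $\sum_{t<t_r}\chi_t\le Ln/K$.

Taking the first $r$ clusters exposed in the relevant half, with ties broken arbitrarily, shows that $\mathcal A$ is covered by at most $2(Kn)^r\le2e^{2rL}$ such events.

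**A reference law.** We define a law $\mathbb Q$ on the labels and points up to time $t_r$. Given the past, $(k_{t+1},X_{t+1})$ is drawn as follows.

1. Draw $k$ uniformly in $[K]$. If $k\notin U_t$, set $k_{t+1}=k$ and draw $X_{t+1}$ from $\phi_{t,k}$.
2. Otherwise, discard $k$ and draw $X_{t+1}=x$ from $f_{t,1}$. For each $j$ with $t_j>t$, give this point the label $l_j$ with probability
$$\pi_j=\frac1{|U_t|}\Big(\frac{\phi_{t,l_j}(x)}{f_{t,1}(x)}\wedge2\Big).$$
3. With the probability that remains in step 2, give the point a label $k\in H_2\setminus\{l_1,\dots,l_r\}$, chosen proportionally to $\phi_{t,k}(x)$.

Put $\pi_j=0$ when $t_j\le t$. Since $|U_t|\ge K/3$, we have $\pi_j\le6/K$ and $\sum_j\pi_j\le1/4$. So $\mathbb Q$ is well defined.

**The probability of $\mathcal E$ under $\mathbb Q$.** We implement step 2 with independent uniform variables $u_{t+1,j}\in[0,1]$. The point receives the label $l_j$ for the smallest $j$ such that
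$$u_{t+1,j}<\frac{\pi_j}{1-\sum_{i<j}\pi_i}.$$
The right side is at most $8/K$. Up to time $t_j$, the label $l_j$ is assigned only in this way. Hence
$$G_{l_j}^{t_j}\subset D_j:=\{s\le t_j:u_{s,j}<8/K\}.$$

Let $\mathcal F_j$ be generated by the independent seeds used to draw $k$ and the points in steps 1 and 2, and by the $u_{s,i}$ with $i<j$. We claim that for $t\le t_j$, the matrix $X_{\le t}$ and the sets $G_k^t$ with $k\in H_1\cup\{l_1,\dots,l_{j-1}\}$ are $\mathcal F_j$-measurable.

This follows by induction on $t$. For $t<t_j$, step 1 involves only these clusters, because the times $t_i$ are ordered. The density $f_{t,1}$ involves only the clusters of $H_1$. Finally, the decision to assign a label $l_i$ with $i<j$ involves only $\pi_1,\dots,\pi_i$ and $u_{t+1,1},\dots,u_{t+1,i}$.

Thus $B_{t_1},\dots,B_{t_j}$ and $D_1,\dots,D_{j-1}$ are $\mathcal F_j$-measurable, while $D_j$ is independent of $\mathcal F_j$. Applying Lemma 6 conditionally for $j=r,\dots,1$, we get
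$$\mathbb Q(\mathcal E)\le e^{-rN/8}. \tag{16}$$

**The change of measure.** Consider a past for which (a) holds at time $t$, and drop the index $t$. Let $\tilde q$ and $q$ be the densities of the next label and point under $\tilde{\mathbb P}$ and $\mathbb Q$. They agree on the labels outside $U$.

For $t_j>t$, put $e_j=(\phi_{l_j}-2f_1)_+$. On the label $l_j$, we have $\tilde q-q=e_j/K$, and $q=2f_1/K$ wherever $e_j>0$.

On the labels of step 3, the ratio $\tilde q/q$ does not depend on the label. Summed over these labels, the densities satisfy
$$q=\frac{|U|}Kf_1\Big(1-\sum_j\pi_j\Big)\ge\frac{f_1}4,\qquad\tilde q-q=\frac{|U|}K(f_2-f_1)-\frac1K\sum_je_j .$$
Therefore, integrating over points and summing over labels,
$$\int\frac{(\tilde q-q)^2}{q}\le8\chi_t+9\max_j\int\frac{e_j^2}{f_1}.$$

Let $\bar b$ be the average of $b_k$ over $U_{t,1}$. Jensen's inequality and (11) give $\log(\phi_{l_j}/f_1)(x)\le\langle b_{l_j}-\bar b,x\rangle+a/2$. Under $\phi_{l_j}$, this inner product is Gaussian, with mean at most $2a$ and variance at most $4a$. With $s=a^{-1/2}=L^{3/2}$, we obtain
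$$\int\frac{e_j^2}{f_1}\le2^{1-s}\int\phi_{l_j}\Big(\frac{\phi_{l_j}}{f_1}\Big)^s\le2^{1-s}e^{5as/2+2as^2}\le\frac1{9n}.$$
The conditional mean of $\tilde q/q$ under $\tilde{\mathbb P}$ is thus at most $e^{8\chi_t+1/n}$.

It follows that the running product of the factors $(\tilde q/q)\,e^{-8\chi_t-1/n}$, set to zero as soon as (a) fails, is a $\tilde{\mathbb P}$-supermartingale. By (c),
$$\tilde{\mathbb E}\Big[\frac{d\tilde{\mathbb P}}{d\mathbb Q}\mathbf 1_{\mathcal E}\Big]\le e^{8Ln/K+1}.$$
Cauchy–Schwarz and (16) give $\tilde{\mathbb P}(\mathcal E)\le\exp(-rN/16+4Ln/K+1/2)$. Summing over the events $\mathcal E$,
$$\tilde{\mathbb P}(\mathcal A)\le2\exp\Big(2rL-\frac{rN}{16}+\frac{4Ln}K+\frac12\Big)\le e^{-rN/32},$$
because (9) gives $N\ge L^4$ and $rN\ge L^3n/K$. ∎

## Appendix B. Proof of Theorem 2

Here $L=\log p$, which we may assume large. In both branches of the hypothesis, $\Delta^2\ge L^6$. Adding independent noise to the points and rescaling them lowers $\Delta$, so we may also assume that $\Delta^2\le p$.

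Stored numbers are rounded to multiples of $p^{-10}$. With high probability they are polynomially bounded, so each takes $O(L)$ bits. Unless stated otherwise, the estimates below are standard Gaussian or binomial tail bounds. Each fails with probability at most $Cp^{-3}$, which permits all the union bounds used.

**The labelling rule.** We call $w_1,\dots,w_J$, with $J\le n$, *detectors* if there is a surjection $\kappa:[J]\to[K]$ such that
$$|\langle w_j,\mu_k\rangle-\mathbf 1_{k=\kappa(j)}|\le\tfrac14\quad\text{and}\quad\|w_j\|\le\frac1L\qquad\text{for all }j,k.$$
Suppose that detectors have been computed from the first $Cn/L$ points. Label each later point $Y_i$ by the smallest $j$ with $\langle w_j,Y_i\rangle>1/2$. Each $|\langle w_j,E_i\rangle|$ exceeds $1/4$ with probability at most $2e^{-L^2/32}$, so all the later points are correctly grouped with high probability.

The early points are assigned arbitrarily, and the error is at most $C/L$. The labels occupy $O(nL)$ bits. It remains to construct detectors with probability $1-C/L$.

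We will use the following estimate. If $w$ is $\Delta^{-2}$ times the average of $q$ points of cluster $k$, selected from the labels alone, then for all $l$,
$$|\langle w,\mu_l\rangle-\mathbf 1_{l=k}|\le\frac{C\sqrt L}{\Delta},\qquad\|w\|\le C\Big(\frac1\Delta+\frac{\sqrt{p/q}}{\Delta^2}\Big). \tag{17}$$

**Case 1: $\Delta^2\ge L^2\sqrt p$.** The first $J=\lceil4KL\rceil$ points meet every cluster with high probability. By (17) with $q=1$, the vectors $Y_j/\Delta^2$ are detectors. They occupy $O(KpL^2)$ bits.

**Case 2: $L^6\sqrt{pK^2/n}\le\Delta^2<L^2\sqrt p$.** Split the coordinates into two halves of sizes $p_1,p_2$. Let $Y_i^h$ be the restriction of $Y_i$ to half $h$. Let $\mu^h\in\mathbb R^{K\times p_h}$ be the matrix of restricted means, and let $\delta_h=\Delta^2p_h/p$. Put $\varepsilon=L^{-5/2}$. Since $L^6K\le\Delta^2\le p$,
$$\|\mu^h(\mu^h)^\top/\delta_h-I\|_{op}\le C\sqrt{KL/p}\le C\sqrt{KL}/\Delta\le C\varepsilon. \tag{18}$$

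For each of the first $J$ points, initialize $w=Y_j^1/\delta_1$. Then read $\lceil L\rceil$ batches of $b=\lfloor n/L^2\rfloor$ points. On each batch, replace every vector $w$, which is supported on a half $h$, by the following vector on the other half $h'$:
$$w'=\frac K{b\,\delta_{h'}}\sum_{i\in\text{batch}}\alpha_iY_i^{h'},\qquad\alpha_i=\langle Y_i^h,w\rangle .$$
This takes $O(KpL^2)$ bits and $Cn/L$ points. Set $\tau=K\sqrt p/(\Delta^2\sqrt b)$. Then $\tau\le2L^{-5}$ and $K/\sqrt b\le\tau L^2$.

We follow the profile $u=\mu^hw\in\mathbb R^K$. Initially, $u$ is within $C\varepsilon$ of the basis vector indexed by $k_j$, and $\|w\|\le C_0\sqrt p/\Delta^2$ for a numerical constant $C_0\ge1$.

Suppose that $\|u\|\le2$ and $\|w\|\le C_0\sqrt p/\Delta^2$ before a batch. We have $\alpha_i=u_{k_i}+\|w\|g_i$, with independent standard Gaussian $g_i$. The noise on the other half is independent of $\alpha$. Hence
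$$w'=\frac{(\mu^{h'})^\top s}{\delta_{h'}}+\beta z,\qquad s_l=\frac Kb\sum_{i:\,k_i=l}\alpha_i,\qquad\beta=\frac{K\|\alpha\|}{b\,\delta_{h'}},$$
where $z$ is an independent standard Gaussian vector. Concentration of the cluster sizes and of the Gaussian sums gives
$$\|s-u\|\le C\sqrt L\,\frac K{\sqrt b}(1+\|w\|)\le C\varepsilon,\qquad\beta\le\frac C{\Delta^2}\,\frac K{\sqrt b}(1+\|w\|)\le\frac1{\Delta^2}.$$
With (18), the new profile $u'$ and the new vector satisfy
$$\|u'-u\|\le C\varepsilon+C\beta\Delta\sqrt{KL}\le C\varepsilon,\qquad\|w'\|\le\frac C\Delta+C\tau(1+\|w\|)\le CL^{-3}+\frac{\|w\|}e .$$
Rounding moves $w'$ by at most $p^{-8}$, which these bounds absorb. Since $\sqrt p/\Delta^2\ge L^{-2}$ and $L\varepsilon\to0$, the two assumptions on $(u,w)$ persist through all the batches.

At the end, each profile is within $CL\varepsilon\le1/4$ of its basis vector, and $\|w\|\le CL^{-3}+C\sqrt p\,e^{-L}\le1/L$. The $J$ vectors are detectors.

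**Case 3: $\Delta^2\ge L^6p\sqrt{K/S}$.** Store the first $n_1=\lfloor S/(pL^2)\rfloor\le n/L^2$ points, in $O(S/L)$ bits. Replace each rounded coordinate by a uniform point of its rounding cell. Given the labels and the means, this changes the law of the sample by at most $Cp^{-8}$ in total variation. We may therefore argue as if the points were stored exactly.

Since $n_1/K\ge L^4/2$, with high probability all the clusters of this sample have sizes in $[n_1/(2K),3n_1/(2K)]$. With high probability, we also have $\Delta_*^2:=\min_{k\ne l}\|\mu_k-\mu_l\|^2/2\ge\Delta^2/2$.

For such cluster sizes, Theorem 2 of [1] states the following. If $\Delta_*^2\ge C(\log K\vee\sqrt{pK\log K/n_1})$, then with probability at least $1-C/n_1^2$, the error of exact $K$-means is at most
$$\exp\Big(-c\Big[\Delta_*^2\wedge\frac{n_1\Delta_*^4}{pK}\Big]\Big).$$
Here the condition holds and the bracket is at least $cL^6$. The error is thus below $1/n_1$, and the stored points are clustered exactly. By (17) with $q\ge n_1/(2K)$, the cluster averages divided by $\Delta^2$ are detectors.

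The three cases cover the hypothesis of the theorem. Cases 1 and 2 run in polynomial time and cover its last assertion. ∎
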